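# High-arity PAC learning without separation: towers and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fundamental theorem of high-arity PAC learning, due to Coregliano and Malliaris, assumes a separated loss and gives sample complexity $\widetilde O(\epsilon^{-2})$ for every learnable class of structures. We determine how much of this survives without separation, for problems specified by forbidden substructures and a loss table on $k$ vertices. For learners that output structures and $k\ge3$, the worst sample complexity of a learnable problem is a tower of exactly $k-3$ exponentials, and learnability is undecidable. On the hypothesis class, our examples use the loss that charges only for false negatives, which satisfies all the other assumptions of the theorem.

An informal account of the arguments is given in Section 2.

## 1 Introduction

An adversary holds a structure, such as a colored graph, and a measure on its vertices. We see the substructure induced on $m$ random vertices and must answer with a member of a prescribed class $\mathcal H$. The answer is then tested on $k$ fresh vertices. This is the high-arity PAC learning of Coregliano and Malliaris [CM24]. When the loss is *separated*, meaning that correct answers are free and wrong ones cost at least a fixed amount, the game is well understood.

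**Theorem A** ([CM24, Theorem 5.1 and Section 9], [CM25]; informal). *For a class of structures in a finite relational language and a symmetric, bounded, flexible and separated loss, the following are equivalent: finite $\mathrm{VCN}_k$-dimension, $k$-PAC learnability, and agnostic $k$-PAC learnability. When they hold, $O(\epsilon^{-2}\log(1/\epsilon))$ vertices suffice for accuracy $\epsilon$ at fixed confidence.*

Suppose instead that we pay for the facts we omit and not for those we add. This *false-negative loss* is symmetric, bounded and flexible, but it is not separated. One expects the dimension in Theorem A to change. One might still hope for a recognizable criterion and a polynomial sample size, at least when $\mathcal H$ is defined by finitely many forbidden substructures. We show that both hopes fail, and we find the exact number of exponentials that is lost.

Call a problem *$k$-presented* if its class is defined by forbidden substructures on at most $k$ vertices and its loss is a finite table on $k$ vertices. Put $\operatorname{tw}_0(x)=x$ and $\operatorname{tw}_{j+1}(x)=2^{\operatorname{tw}_j(x)}$.

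**Theorem 1.1** (Informal version of Theorem 4.1). *For each $k\ge4$, some $k$-presented class is agnostically learnable under the false-negative loss and has sample complexity $\operatorname{tw}_{k-3}(\Theta(\epsilon^{-1/2}))$, in both the realizable and the agnostic setting.*

**Theorem 1.2** (Informal version of Theorem 4.2). *For $k\ge3$, every learnable $k$-presented problem, whatever its loss, is learned by a histogram rule from $\operatorname{tw}_{k-3}(\epsilon^{-O(1)})$ vertices.*

**Theorem 1.3** (Informal version of Theorem 4.3). *For each $k\ge3$, no algorithm decides whether a $k$-presented problem is learnable.*

The histogram rule outputs a structure that may lie outside $\mathcal H$. The lower bound also applies to such learners, once they are charged for forbidden substructures, so the two bounds concern the same model.

### 1.1 The surrounding landscape

**High-arity learning.** The implication from non-agnostic learnability to finite dimension was completed in [CM25], again for separated losses. Related packing results appear in [CT25]. We know of no earlier superpolynomial lower bound in $1/\epsilon$ for a learnable class of finite-language structures in the model of [CM24].

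**General losses in arity one.** Learnability under general costs on finitely many labels is characterized in [B+25]. Problems with several correct answers are treated in [H+26], where the rates for finite label sets are polynomial. The unary false-negative problem is the "estimating the maximum" problem of [B+19], whose learnability over the continuum can be independent of ZFC. Our domain is countable, and our undecidability is algorithmic, with finite tables as input.

**Ramsey theory and logic.** Passing from a large model of a universal sentence to an infinite homogeneous one goes back to Ramsey [Ram30]. We use the shift graphs of Erdős and Hajnal [EH68], the color reduction of Cole and Vishkin [CV86], the end-homogeneous sequences of Erdős and Rado [ER52], and Erdős's box argument [Erd64]. Encoding grammars by Horn rules is an idea of Shmueli [Shm93].

**Property testing.** Heavy and light vertices are treated separately in distribution-free testing [GS19], as they are here. Lifting a solution from a sample to the whole domain is the subject of nondeterministic testing [LV13, KM15]. For this step we use a finitary form of Aldous's conditional independence argument [Ald81], with the entropy pigeonhole familiar from [RT12]. We claim no novelty for that tool, and prove the version we need in Appendix A.

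### 1.2 Contributions

Besides the two constructions, the main new ingredient is Proposition 6.2. It says that a random sample from a sufficiently diffuse measure can be blown up at all its vertices simultaneously without creating new $k$-vertex substructures. Applying the box and Ramsey theorems in succession would cost several exponentials too many. We avoid this by hiding each sampled vertex among independent decoys (Lemma 6.1).

## 2 An exposition of the argument

Our hard class has a source, a sink, directed edges, and two vertex sets $D_0,D_1$. If no path joins the source to the sink, then both sets may be everything, so the learner covers them for free. If there is such a path, then they must be disjoint, and covering them means learning them vertex by vertex.

A path with $s$ edges can be cut at cost about $s^{-2}$, so the learner only has to respect paths of length $O(\epsilon^{-1/2})$. Further axioms use the path as a set of colors for a shift graph on $D_0\cup D_1$. This bounds $|D_0\cup D_1|$ by a tower in $s$. The bound makes the class learnable, and its near-attainment makes learning slow.

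For the upper bound, suppose that all vertices not yet seen are extremely light. Then a sample of the instance can be blown up to a legal instance in which the light vertices are arbitrarily light. A learner succeeds on that instance, although it cannot tell its unseen vertices apart. Hence there is a good answer that ignores the identities of light vertices, and a histogram rule can find one.

## 3 Fundamentals

Throughout, $\mathcal L$ is a finite relational language with arities between $1$ and $k$. Entropy $\mathbb H$ and mutual information $\mathbb I$ use natural logarithms.

**Definition 3.1** (Structures). For a structure $H$ on $V$ and $x\in V^n$, let $H[x]$ be the structure on $[n]$ in which $R(i_1,\dots,i_a)$ holds exactly when $R(x_{i_1},\dots,x_{i_a})$ holds in $H$. A *fact* is a true atomic statement, and $H\subseteq H'$ means that every fact of $H$ is a fact of $H'$. Let $\Lambda$ be the set of structures on $[k]$.

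**Definition 3.2** (Presented problems). A *$k$-presented class* $\mathcal H$ is the set, assumed non-empty, of all structures on $\mathbb N$ omitting a given list of induced substructures on at most $k$ vertices. Equivalently, it is defined by universal axioms in $k$ variables, with equality. A *$k$-presented problem* consists of such a class and a loss
$$\ell\colon\mathbb N^k\times\Lambda\times\Lambda^{S_k}\to[0,1]$$
that depends on its first argument only through the equalities among its entries.

**Definition 3.3** (Adversaries and learners; cf. [CM24, Section 3]).

1. An *adversary* is a probability measure $\mu$ on $\mathbb N$ with a measurable labeling $F(x,\omega)\in\Lambda$. Here $x\in\mathbb N^k$, and $\omega=(\omega_J)_{\varnothing\ne J\subseteq[k]}$ consists of hidden independent uniform variables.
2. A sample of size $m$ consists of $x\sim\mu^m$ and the labels $F(x\circ\alpha,(\omega_{\alpha(J)})_J)$ for all injections $\alpha\colon[k]\to[m]$, the hidden variables now being indexed by subsets of $[m]$. When $m=k$, write $F^*(x,\omega)\in\Lambda^{S_k}$ for these labels.
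3. The *cost*, *total loss* and *optimum* are
$$c(x,\tau)=\mathbb E_\omega\,\ell(x,\tau,F^*(x,\omega)),\qquad L(G)=\mathbb E_{x\sim\mu^k}\,c(x,G[x]),\qquad \mathrm{opt}=\min_{H\in\mathcal H}L(H).$$
The minimum exists because $\mathcal H$ is compact in the product topology and $L$ is continuous. The adversary is *realizable* if $F$ ignores $\omega$ and $\mathrm{opt}=0$.
4. A *learner* maps samples to structures on $\mathbb N$. It is *proper* if its outputs lie in $\mathcal H$.
5. The realizable (respectively, agnostic) *sample complexity* $m(\epsilon,\delta)$ is the least sample size at which some learner achieves $L\le\mathrm{opt}+\epsilon$ with probability at least $1-\delta$ against every realizable (respectively, every) adversary. The problem is *learnable* in that setting if this number is always finite.

There are countably many samples, so learners are automatically measurable. Letting the learner depend on $\epsilon,\delta$ does not affect learnability, since it can choose them according to the sample size.

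**Definition 3.4** (False negatives). Let
$$\ell_{\rm fn}(x,\tau,y)=\mathbf 1\big[y_\sigma\not\subseteq\tau[\sigma]\text{ for some }\sigma\in S_k\big].$$
Let $\ell_{\mathcal H}(x,G[x],y)$ equal $1$ if the entries of $x$ contain a forbidden substructure of $G$, and equal $\ell_{\rm fn}(x,G[x],y)$ otherwise.

These two losses agree for proper learners. The loss $\ell_{\rm fn}$ is symmetric and bounded, and it vanishes on correct answers. It is flexible in the sense of [CM24], because the label with no facts costs zero against every answer.

## 4 Statements of main theorems

**Theorem 4.1.** *For every $k\ge4$ there are a $k$-presented class $\mathcal H$ and constants $c,C>0$ with the following properties under $\ell_{\mathcal H}$, for all small $\epsilon$.*

1. *The problem is agnostically learnable by a proper learner, and $\operatorname{tw}_{k-3}(C\epsilon^{-1/2})$ vertices suffice when $\delta=1/4$.*
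2. *When $\delta=1/4$, every learner needs at least $\operatorname{tw}_{k-3}(c\epsilon^{-1/2})$ vertices, even if the labels are $F(x)=H[x]$ with $H\in\mathcal H$.*

**Theorem 4.2.** *For every $k\ge3$ and $\mathcal L$ there is $C$ with the following property. If a $k$-presented problem in $\mathcal L$ is learnable in the realizable or the agnostic setting, then in that setting*
$$m(\epsilon,\delta)\le\operatorname{tw}_{k-3}(\epsilon^{-C})\,\ln^k(2/\delta)\qquad(0<\epsilon,\delta<1/2).$$

**Theorem 4.3.** *Fix $k\ge3$. Given a language with only unary and binary symbols and a $3$-presented class $\mathcal H$, it is undecidable whether the $k$-ary problem $(\mathcal H,\ell_{\mathcal H})$ is learnable. This holds in either setting, with or without requiring properness.*

For the class of all structures, every learner is proper. We therefore obtain the following in exactly the sense of [CM24].

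**Corollary 4.4.** *Let $k\ge4$. Among finite languages and loss tables for which the class of all structures on $\mathbb N$ is $k$-PAC learnable, the worst sample complexity is $\operatorname{tw}_{k-3}(\epsilon^{-\Theta(1)})$.*

## 5 Slow learning and non-learnability

### 5.1 Two general lemmas

Call a structure *$q$-based* if there is a set $Y$ of at most $q$ vertices such that each relation is constant on the tuples not contained in $Y$.

**Lemma 5.1** (Bounded approximations suffice). *Suppose that for every $\mu$ and $H\in\mathcal H$ there is a $q$-based $H'\in\mathcal H$ with*
$$\mathbb P_{x\sim\mu^k}\big[H[x]\not\subseteq H'[x]\big]\le\epsilon/2.$$
*Then a proper learner achieves agnostic accuracy $\epsilon$ and confidence $1-\delta$ under $\ell_{\mathcal H}$ from $\operatorname{poly}(q,1/\epsilon,\ln(2/\delta))$ vertices.*

*Proof.* We have $L(H')\le L(H)+\epsilon/2$ for every labeling. Disjoint $k$-tuples of the sample, with their labels, are i.i.d. On any $m$ tuples, the $q$-based structures have at most $(km+1)^q2^{O(q^k)}$ restrictions. By the Vapnik–Chervonenkis inequality, minimizing the empirical loss over the $q$-based members of $\mathcal H$ comes within $\epsilon/2$ of the best of them at the stated sample size. ∎

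**Lemma 5.2** (A hidden partition). *Let $D$ consist of $N$ vertices, each of mass $1/(3N)$. Consider the targets obtained from one structure by splitting $D$ into unary predicates $D_0,D_1$ in all possible ways. Call $G$ overlapping if more than $N/4$ vertices of $D$ satisfy both predicates in $G$.*

*Suppose that every overlapping $G$ has $\ell_{\mathcal H}$-loss at least $\theta$ against every target, where $\theta\le1/24$. Then every learner using at most $N/2$ vertices has, against some target, loss at least $\theta$ with probability at least $1/2$.*

*Proof.* Split $D$ uniformly at random and condition on the sample. If the output is not overlapping, then at least $N/4$ unseen vertices lack one of the two predicates. Each is a false negative with probability at least $1/2$, independently. With probability at least $1/2$ there are at least $N/8$ false negatives, and then the loss is at least $1/24$. ∎

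### 5.2 The tower class

A coloring of the injective $r$-tuples of a set is a *shift coloring* if $(x_0,\dots,x_{r-1})$ and $(x_1,\dots,x_r)$ get different colors whenever $x_0,\dots,x_r$ are distinct. Let $N_r(s)$ be the largest size of a set with such a coloring in $s$ colors.

**Lemma 5.3** (Shift colorings; [EH68, CV86]). *We have $N_r(s)\le\operatorname{tw}_{r-1}(s)$. For $s\ge10$, we have $N_r(s)\ge\operatorname{tw}_{r-1}(s/4)$.*

*Proof.* Clearly $N_1(s)=s$. For the upper bound, order the set and keep only increasing tuples. Color an $(r-1)$-tuple by the set of colors of its extensions to the right. The color of $(x_1,\dots,x_r)$ belongs to the set of $(x_1,\dots,x_{r-1})$ and not to that of $(x_2,\dots,x_r)$. So we obtain a shift coloring of increasing $(r-1)$-tuples in $2^s$ colors, and induction applies.

For the lower bound, take a shift coloring of $(r-1)$-tuples by strings of $\lfloor s/2\rfloor$ bits. Color an $r$-tuple by the first position at which the strings of its two consecutive $(r-1)$-subtuples differ, together with the bit of the first string there. This is a shift coloring, so $N_r(s)\ge N_{r-1}(2^{\lfloor s/2\rfloor})$. Since $\lfloor s/2\rfloor-2\ge s/4$, induction applies again. ∎

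Let $r=k-2$. Take unary symbols $\mathrm{Src},\mathrm{Snk},Q,U,D_0,D_1$, a binary symbol $S$, and $(r+1)$-ary symbols $W,\mathrm{Col}$. Write $D=D_0\cup D_1$. The class $\mathcal H_k$ has the following axioms.

- **(H1)** There is at most one source and at most one sink, and $S$ is a partial injection without loops.
- **(H2)** $Q$ holds everywhere or nowhere.
- **(H3)** $Q(a)\wedge\mathrm{Src}(a)\to U(a)$; $\;U(a)\wedge S(a,b)\to U(b)$; and $U(a)\to\neg\mathrm{Snk}(a)$.
- **(H4)** $D_0(x)\wedge D_1(x)\to Q(x)$.
- **(H5)** Suppose $\neg Q(a)$ and $\neg U(a)$. For every injective $\bar x\in D^r$,
$$\mathrm{Src}(a)\to W(\bar x,a),\qquad \mathrm{Snk}(a)\to\neg W(\bar x,a),$$
$$W(\bar x,a)\wedge S(a,b)\to W(\bar x,b)\vee\mathrm{Col}(\bar x,a).$$
Moreover, for distinct $x_0,\dots,x_r\in D$, the facts $\mathrm{Col}(x_0,\dots,x_{r-1},a)$ and $\mathrm{Col}(x_1,\dots,x_r,a)$ do not both hold.

Every axiom uses at most $r+2=k$ variables.

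**Proposition 5.4** (Learnability). *For every $\mu$, $H\in\mathcal H_k$ and integer $s\ge1$, there is an $(s^2+s+2+N_r(s))$-based $H'\in\mathcal H_k$ with $\mathbb P[H[x]\not\subseteq H'[x]]\le3k^2/s^2$.*

*Proof.* If more than $s$ vertices can reach the sink along $S$, follow $S$ backwards from the sink through distinct vertices $a_0,\dots,a_s$. Since $\sum_i\sqrt{\mu(a_{i-1})\mu(a_i)}\le1$, one of these edges has $\mu^2$-mass at most $s^{-2}$. Delete it.

In every case, also delete all edges with an endpoint of mass less than $s^{-2}$. By (H1) these have total $\mu^2$-mass at most $2s^{-2}$. Thus a random $k$-tuple contains a deleted edge with probability at most $3k^2/s^2$. We will remove no other fact.

The remaining edges involve at most $s^2$ vertices. Let $Y_0$ be the set of vertices that can still reach the sink, including the sink itself; it is empty if there is no sink. Then $|Y_0|\le s$, and $Y_0\cap U=\varnothing$ by (H3). Enlarge $U$ to $\mathbb N\setminus Y_0$, which preserves (H3).

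If $Y_0$ contains no source, make $Q,D_0,D_1,W,\mathrm{Col}$ true everywhere. All the axioms then hold.

If $Y_0$ contains the source, then $Q$ is empty by (H2) and (H3). For each injective $\bar x\in D^r$, the relation $W(\bar x,\cdot)$ is true at the source and false at the sink. Hence $\mathrm{Col}(\bar x,a)$ holds for some $a\in Y_0$. Choosing such an $a$ for each $\bar x$ gives a shift coloring, so $|D|\le N_r(s)$. Keep $W$ and $\mathrm{Col}$ on $D^r\times Y_0$ and make them true elsewhere. Axiom (H5) now concerns only $a\in Y_0$, and it remains true.

In both cases the result is based on a set of the stated size. ∎

**Proposition 5.5** (Lower bound). *If $s\ge10$ and $\epsilon<1/(9s^2)$, then learning $\mathcal H_k$ with $\delta=1/4$ requires more than $N_r(s)/2$ vertices, even for targets in $\mathcal H_k$.*

*Proof.* Take a path $a_0\to\dots\to a_s$ from source to sink, and a disjoint set $D$ of $N=N_r(s)$ vertices with a shift coloring $\chi$ into $\{0,\dots,s-1\}$. Let $W(\bar x,a_i)$ hold when $i\le\chi(\bar x)$, and let $\mathrm{Col}(\bar x,a_i)$ hold when $i=\chi(\bar x)$. Split $D$ arbitrarily into $D_0,D_1$, and include no other facts. The result lies in $\mathcal H_k$.

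Give mass $1/3$ to $a_0$, mass $1/(3s)$ to every other $a_i$, and mass $1/(3N)$ to each vertex of $D$. Let $G$ be overlapping.

If $Q(a_0)$ fails in $G$, then each vertex in the overlap violates (H2) or (H4) together with $a_0$. Hence $L(G)\ge1/36$. If $Q(a_0)$ holds, then some pair $\{a_{i-1},a_i\}$ misses a target fact or violates (H3), since otherwise $U$ would propagate from source to sink. Hence $L(G)\ge1/(9s^2)$. Now apply Lemma 5.2. ∎

### 5.3 Encoding grammars

Take two context-free grammars in Chomsky normal form, without the empty word. Assume that they have disjoint sets of nonterminals, with start symbols $X_1,X_2$. Use unary symbols $\mathrm{Snk},D_0,D_1$, a binary symbol $S_e$ for each letter $e$, and a binary symbol $N_X$ for each nonterminal $X$. Impose the following three-variable axioms.

- **(G1)** The $S_e$ are disjoint, and their union is a partial injection without loops. There is at most one sink, and no edge leaves it.
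- **(G2)** For a rule $X\to e$, require $S_e(a,b)\to\neg N_X(a,b)$. For a rule $X\to YZ$, require $\neg N_Y(a,b)\wedge\neg N_Z(b,c)\to\neg N_X(a,c)$.
- **(G3)** $D_0(x)\wedge D_1(x)\wedge\mathrm{Snk}(b)\to N_{X_1}(a,b)\vee N_{X_2}(a,b)$.

**Proposition 5.6** (Grammars). *If the two languages are disjoint, this class is properly agnostically learnable. Otherwise it is not learnable, even in the realizable setting.*

*Proof.* By induction on derivations, (G2) forces $\neg N_X(a,b)$ whenever a walk from $a$ to $b$ spells a word derivable from $X$.

Suppose that the languages are disjoint. Given $H$ and $\mu$, delete the edges with an endpoint of mass less than $\epsilon/(4k^2)$. This affects a random tuple with probability at most $\epsilon/2$. Enlarge $N_X$ to all pairs not joined by a remaining walk that spells a word derivable from $X$. Make $D_0,D_1$ true everywhere. Axioms (G1) and (G2) hold. So does (G3), because each vertex has at most one walk to the sink. The result is $O(1/\epsilon)$-based, and Lemma 5.1 applies.

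Suppose that the languages share a word of length $s$. Write it along a path $a_0\to\dots\to a_s$ ending at the sink, leave all $N_X$ empty, and split a further set of any size $N$ into $D_0,D_1$. This target satisfies the axioms. Use the measure of Proposition 5.5.

Let $G$ be overlapping. If some triple of path vertices misses a target fact or violates (G2), then $L(G)\ge(3s)^{-3}$. Otherwise, $(x,a_0,a_s)$ violates (G3) for every $x$ in the overlap, so $L(G)\ge1/(108s)$. These bounds do not depend on $N$, so Lemma 5.2 rules out learnability. ∎

## 6 Blowing up a random sample

In this section $k\ge3$, and $M$ is a structure on $\mathbb N$ in a finite language of arity at most $k$. Constants depend only on $k$ and the language. The *type of a vertex over a set $Y$* records all atomic formulas with parameters in $Y$ that the vertex satisfies, including equality and the usual order of $\mathbb N$. The logarithm of the number of types is $O((|Y|+1)^k)$.

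### 6.1 One exponential for all parts

**Lemma 6.1** (Simultaneous end-homogeneity). *There is $C$ with the following property. Let $n,t\ge2$, $|P|\le n$ and $q\le n$. Let $\nu_1,\dots,\nu_q$ be probability measures on $\mathbb N$ whose atoms have mass at most $2^{-(nt)^C}$, and draw $z_i\sim\nu_i$ independently.*

*With probability at least $1-1/n$, there are vertices $b_{i,1}<\dots<b_{i,t}<z_i$ in $\operatorname{supp}\nu_i$, for $i\in[q]$, such that:*

1. *all the $z_i$ and $b_{i,s}$ are distinct and lie outside $P$;*
2. *$b_{i,s}$ and $z_i$ have the same type over*
$$P\cup\{z_j:j\ne i\}\cup\{b_{j,s'}:(j,s')<_{\rm lex}(i,s)\}.$$

*Proof intuition.* We choose each $b_{i,s}$ at random among the vertices resembling $z_i$. The danger is that choices for earlier parts reveal so much about $z_i$ that no other vertex resembles it. We make those choices symmetric between $z_i$ and many decoys, so that only a small share of the information they reveal concerns $z_i$.

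*Proof.* Let $\Delta=4n^3t^2$. Extend each $z_i$ to a list $Z_i$ of $\Delta$ independent draws from $\nu_i$. Let $T$ bound the number of types over $n+n\Delta+nt$ vertices, and put
$$\lambda=4n^2t^2\ln(2T),\qquad\beta=e^{-\lambda}.$$
Since $\lambda$ is polynomial in $nt$, we may assume that all atoms have mass at most $\beta$.

Proceed through the pairs $(i,s)$ in lexicographic order. Let $Y$ list $P$, the lists $Z_j$ with $j\ne i$, and all previously chosen $b$'s. Partition $\mathbb N$ by type over $Y$. If a class has $\nu_i$-mass greater than $\beta$, its *head* is its shortest initial segment of mass at least $\beta$. Otherwise its head is the whole class.

If the class of $z_i$ has mass greater than $\beta$, draw $b_{i,s}$ from $\nu_i$ conditioned on the head of that class. Otherwise draw it from $\nu_i$. The step *fails* if $z_i$ belongs to the head of its class.

Suppose that no step fails. Then $b_{i,s}<z_i$ has the required type. Types include the order, so the $b_{i,s}$ increase with $s$. They include equality, and a singleton class is its own head, so item 1 holds too.

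It remains to bound the probability of failure. Let $B$ list the $b$'s chosen for parts before $i$, and let $Z_{-i}=(Z_j)_{j\ne i}$. Given all the lists, the law of $B$ has density at most $e^{nt\lambda}$ with respect to a fixed product measure. Thus $\mathbb I(Z_i;B\mid Z_{-i})\le nt\lambda$. The entries of $Z_i$ are independent given $Z_{-i}$, and the construction of $B$ treats them symmetrically. Superadditivity of information for independent variables gives
$$\mathbb I(z_i;B,Z_{-i})=\mathbb I(z_i;B\mid Z_{-i})\le nt\lambda/\Delta.$$
Given the current $Y$, each choice within part $i$ depends on $z_i$ only through its type, and so adds at most $\ln T$ to this information. At every step, therefore,
$$\mathbb I(z_i;Y)\le(t-1)\ln T+nt\lambda/\Delta.$$

The union of the heads is determined by $Y$ and has mass at most $2T\beta$. By data processing for relative entropy, the step fails with probability at most
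$$\frac{\mathbb I(z_i;Y)+\ln2}{\ln(1/(2T\beta))}\le\frac{2t\ln(2T)}{\lambda}+\frac{2nt}{\Delta}=\frac1{n^2t}.$$
There are at most $nt$ steps. ∎

### 6.2 The blow-up

**Proposition 6.2** (Random samples can be blown up). *There is $C$ with the following property. Let $n\ge2$, $|P|\le n$ and $1\le q\le n$. Let $\nu$ be a probability measure on $\mathbb N\setminus P$ whose atoms have mass at most $1/\operatorname{tw}_{k-3}(n^C)$.*

*With probability at least $1-1/n$, the entries of $z\sim\nu^q$ are distinct and there is a structure $M'$ on $P\sqcup([q]\times\mathbb N)$ such that:*

- *(a) every substructure of $M'$ on at most $k$ vertices embeds into the restriction of $M$ to $P\cup\operatorname{supp}\nu$;*
- *(b) for all choices $v_i\in\{i\}\times\mathbb N$, the map fixing $P$ and sending $v_i$ to $z_i$ is an isomorphism of induced substructures.*

*Proof.* A *pattern* $\gamma$ consists of a subset of $P$ and multiplicities $a_1,\dots,a_q\ge0$. Its *size* is the size of that subset plus $\sum_i a_i$. Its *excess* is $\sum_i\max(a_i-1,0)$.

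Given parts $X_1,\dots,X_q\subseteq\mathbb N$, a *realization* of $\gamma$ consists of the specified subset of $P$ and $a_i$ vertices from each $X_i$, all distinct. Its *diagram* is the induced structure, with each vertex outside $P$ named by its part and its rank among the chosen vertices of that part. Write $i^{k-1}$ for the pattern consisting of just $k-1$ vertices of part $i$. Call the other patterns of size at most $k-1$ *ordinary*. Their excess is at most $d=k-3$.

**Step 1: reducing the excess.** Let $t=n^{C_0}$, with $C_0$ a sufficiently large integer. We find parts $X_i$, carrying probability measures $\nu_i$ with atoms of mass at most $1/t$, such that the following holds.

> $(*)$ The diagram of a realization of an ordinary pattern $\gamma$ is a function $\phi_\gamma$ of its least vertex in each part that it meets. The diagram of a realization of $i^{k-1}$ is a function $\psi_i$ of its two least vertices.

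For $k=3$, take $X_i=\operatorname{supp}\nu$ and $\nu_i=\nu$. Then $(*)$ is trivial, and we extend $\phi_\gamma$ arbitrarily to arguments with repetitions.

For $k\ge4$, apply Lemma 6.1 in $d$ rounds, with $kn$ in place of $n$. The first round uses $\nu$ and $z^1=z$, and produces sets $X_i^1$ of $b$'s. Round $h+1$ uses the uniform measures on the $X_i^h$, with $z^1,\dots,z^h$ added to $P$. It produces $z_i^{h+1}\in X_i^h$ and $X_i^{h+1}\subseteq X_i^h$.

The first round succeeds with probability at least $1-1/n$, and in later rounds we fix any successful outcome. Each round costs one exponential, so for large $C$ we can arrange $|X_i^d|=t$. Put $X_i=X_i^d$, with the uniform measure.

To prove $(*)$, take a realization and call its vertices outside $P$ *free*. For $h=1,\dots,d$, perform the following operation. Visit the parts that contain free vertices in decreasing order. In each, replace the largest free vertex by $z_i^h$, which is not free. Stop after treating the first part that had at least two free vertices.

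By item 2 of Lemma 6.1, every replacement preserves the diagram. Each operation lowers the excess of the free vertices by one or, if that excess is already zero, removes them all. So after $d$ operations an ordinary pattern retains at most its least vertex in each part, and $i^{k-1}$ retains its two least vertices. This proves $(*)$. It also shows that each realization of excess zero has the same diagram as the corresponding realization in $z$.

**Step 2: choosing compatible diagrams.** Draw $x_i\sim\nu_i$ independently, taking $x=z$ if $k=3$. To each ordinary pattern $\gamma$, assign the diagram $\tau_\gamma=\phi_\gamma(x)$. We claim that, with probability at least $1-1/n$, the $x_i$ are distinct and diagrams can be assigned to the patterns $i^{k-1}$ so that the following holds.

> $(**)$ Every pattern of size $k$ has a realization whose proper subsets all have their assigned diagrams.

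There are at most $(2n)^k$ patterns $\gamma$ of size $k$. For each, let $\Phi_\gamma$ list the functions $\phi_{\gamma'}$ for the ordinary subpatterns $\gamma'$ of $\gamma$. It depends only on the coordinates of the parts that $\gamma$ meets. Let $K$ be a constant bounding the number of values of each $\Phi_\gamma$ and each $\psi_i$.

*Patterns containing no $i^{k-1}$.* Put $\rho=1/(2nK(2n)^k)$. With probability at least $1-1/(2n)$, for every $\gamma$ the level set of $\Phi_\gamma$ containing $x$ has measure at least $\rho$.

Draw $k$ independent vertices from each part met by $\gamma$. By Hölder's inequality, applied once per part, all transversals of the resulting box lie in that level set with probability at least $\rho^{k^k}$. For large $C_0$ this exceeds $k^4/t$, which bounds the probability of a repeated vertex. So there is such a box with distinct vertices. By $(*)$, any realization inside it is as required in $(**)$. When $\gamma$ has excess zero, we use $x$ itself as its realization.

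*Patterns containing $i^{k-1}$.* As $k\ge3$, such a pattern determines $i$. Fix $i$ and condition on all $x_j$ with $j\ne i$. There are at most $2n$ patterns $\gamma$ to consider. Each partitions $X_i\setminus\{x_j:j\ne i\}$ into at most $K$ classes, according to the value of $\Phi_\gamma$ as the $i$th coordinate varies.

Regard $\psi_i$ as a coloring of pairs. Call a color *available at $y$* if, for every one of these $\gamma$, the class of $y$ contains a $k$-set all of whose pairs have that color.

If no color is available at $y$, choose for each color one class witnessing this. The intersection of these classes contains $y$ and has no monochromatic $k$-set. By Ramsey's theorem its size is at most a constant $R$. There are at most $(2nK)^K$ such intersections. Hence the probability that $x_i$ has no available color, or equals another $x_j$, is at most
$$\frac{R(2nK)^K+n}{t}\le\frac1{2n^2}.$$

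Assign to $i^{k-1}$ a color available at $x_i$. To realize $\gamma$, take $k$ or $k-1$ vertices of the corresponding monochromatic set, adding in the latter case the required $x_j$ or element of $P$. This realization is as required in $(**)$. A union bound proves the claim. For $k\ge4$, fix any successful $x$.

**Step 3: assembling the structure.** Assign to each pattern of size $k$ the diagram of its chosen realization. By $(**)$, all assigned diagrams agree under restriction, since every smaller pattern extends to one of size $k$. We can therefore define $M'$ by giving each set of at most $k$ vertices the diagram assigned to its pattern.

Every assigned diagram is realized in $P\cup\operatorname{supp}\nu$, which gives (a). Patterns of excess zero have the diagrams of $x$, and hence those of $z$, which gives (b). ∎

## 7 Learnability implies approximation by histograms

For a finite partition $\Pi$ of $\mathbb N$, a *$\Pi$-structure* is the pullback to $\mathbb N$ of a structure on the set of cells. We need the following tool, proved in Appendix A.

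**Lemma 7.1** (Extending an exchangeable structure). *There is $C=C(k,\mathcal L)$ with the following property. Let $0<\epsilon<1/2$ and $n\ge\epsilon^{-C}$. Let $u_1,\dots,u_n$ be i.i.d. colors from a finite set, and let $\Gamma$ be a random structure on $[n]$ such that $(u,\Gamma)$ is exchangeable.*

*Then one can assign to each finite set $V$ with a coloring $w$ a random structure $R_{V,w}$ on $V$ so that:*

1. *the laws of these structures commute with restriction and relabeling;*
2. *writing $u'=u|_{[k]}$, the laws of $(u',\Gamma|_{[k]})$ and $(u',R_{[k],u'})$ have total variation distance at most $\epsilon$.*

**Proposition 7.2** (Histogram approximation). *Let $k\ge3$. There is $C=C(k,\mathcal L)$ with the following property. Suppose that a $k$-presented problem is learnable in one of the two settings, and fix an adversary of that setting. Let $0<\epsilon<1/2$ and $\eta=1/\operatorname{tw}_{k-3}(\epsilon^{-C})$.*

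*If every cell of $\Pi$ is a singleton or has mass at most $\eta$, then some $\Pi$-structure has loss at most $\mathrm{opt}+(k+7)\epsilon$.*

*Proof.* Let $H\in\mathcal H$ attain $\mathrm{opt}$. Call a vertex *heavy* if its mass exceeds $\eta$, and *light* otherwise. Heavy vertices form singleton cells. If the light vertices have total mass less than $\epsilon$, any $\Pi$-structure agreeing with $H$ on the heavy vertices will do. So assume otherwise. The conditional measure $\nu$ on light vertices then has atoms of mass at most $\eta/\epsilon$.

Let $\kappa$ fix the heavy vertices and send every light vertex to a symbol $*$. Define
$$\bar c(u,\tau)=\mathbb E_{x\sim\mu^k}[c(x,\tau)\mid\kappa(x)=u].$$
Choose $n=\lceil\epsilon^{-C_1}\rceil$ with $C_1$ large, and then choose $C$ large in terms of $C_1$. Draw $z\sim\mu^n$, put $u=\kappa(z)$, and let $I=\{i:u_i=*\}$. For a structure $\Gamma$ on $[n]$, put
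$$L_z(\Gamma)=\operatorname*{avg}_\alpha c(z\circ\alpha,\Gamma[\alpha]),\qquad \bar L_u(\Gamma)=\operatorname*{avg}_\alpha\bar c(u\circ\alpha,\Gamma[\alpha]),$$
where $\alpha$ ranges over injections $[k]\to[n]$.

Say that $\Gamma$ *respects $u$* if its relations are unchanged when an index is replaced by another index carrying the same heavy vertex. Call a random $\Gamma$ *blind* if it always respects $u$ and its law is invariant under permutations of $I$.

**Step 1: a learner supplies a good blind structure.** In the agnostic setting let $M=H$. In the realizable setting let $M$ be $H$ expanded by the $k$-ary relations $F^{-1}(y)$, for $y\in\Lambda$.

Condition on $u$ and apply Proposition 6.2 to the light entries of $z$, with $P$ the set of heavy entries. Except with probability $(1-\epsilon)^n+1/n\le\epsilon$, the set $I$ is non-empty and we obtain a blow-up $M'$ on $P\sqcup(I\times\mathbb N)$. Fix such a $z$ and identify the domain of $M'$ with $\mathbb N$. By (a), its $\mathcal L$-reduct $H'$ belongs to $\mathcal H$.

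We define a new adversary. Let $B_i=\{i\}\times[N]$ for $i\in I$ and $B_i=\{z_i\}$ otherwise, with $N$ to be chosen. Let $\mu'$ be the average of the uniform measures on the $B_i$. In the agnostic setting, pull back $F$ along the map that fixes $P$ and sends $\{i\}\times\mathbb N$ to $z_i$. In the realizable setting, read the labels from $M'$. In that case $H$ has zero loss on every tuple from $\operatorname{supp}\mu$, so (a) shows that the new adversary is realizable by $H'$.

Write $L'$ for the new total loss, and draw $v_i\in B_i$ uniformly and independently. By (b), $H'[v]=H[z]$, and for injective $\alpha$ the new cost at $v\circ\alpha$ is the old cost at $z\circ\alpha$. Consequently, for every structure $G$,
$$\big|L'(G)-\mathbb E_vL_z(G[v])\big|\le k^2/n.\tag{7.1}$$

Take a learner with accuracy $\epsilon$ and failure probability $\epsilon$, and let $m_0$ be its sample size. Its expected loss is at most the optimum plus $2\epsilon$. Relabel the new adversary by a uniformly random permutation $\pi$ of $I\times[N]$, and let $G$ be the learner's output. The problem is invariant under relabeling, so applying (7.1) to the output and to $H'$ gives
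$$\mathbb E\,L_z(G[\pi\circ v])\le L_z(H[z])+2\epsilon+2k^2/n.$$

Choose $N\ge nm_0/\epsilon$. With probability at least $1-\epsilon$, no $\pi(v_i)$ with $i\in I$ occurs in the learner's sample. Given this event and the sample, these vertices form a uniformly random injective tuple of unseen elements of $I\times[N]$. Thus, conditioned on the event, $G[\pi\circ v]$ is a blind structure $\Gamma$, and
$$\mathbb E\,L_z(\Gamma)\le L_z(H[z])+3\epsilon+2k^2/n.\tag{7.2}$$

**Step 2: averaging over light vertices.** For $J\subseteq[k]$ and $\tau\in\Lambda$, put
$$g_{J,\tau}(x)=\mathbf 1[\text{the heavy positions of }x\text{ are exactly }J]\,\big(c(x,\tau)-\bar c(\kappa(x),\tau)\big).$$
This function is bounded by $1$ in absolute value and has mean zero given $x|_J$.

If $\Gamma$ is blind and the heavy positions of $z\circ\alpha$ are $J$, then the law of $\Gamma[\alpha]$ depends only on $\alpha|_J$. Hence, simultaneously for all blind $\Gamma$,
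$$\big|\mathbb E L_z(\Gamma)-\mathbb E\bar L_u(\Gamma)\big|\le\sum_{J,\tau}\ \operatorname*{avg}_{\xi\colon J\hookrightarrow[n]}\Big|\operatorname*{avg}_{\alpha\supseteq\xi}g_{J,\tau}(z\circ\alpha)\Big|.$$
Two extensions of $\xi$ with disjoint new indices give uncorrelated terms. By Cauchy–Schwarz, the right side has expectation at most $2^k|\Lambda|k/\sqrt{n-k}$.

For each $u$, let $\Gamma(u)$ minimize $\bar L_u$ among structures respecting $u$. Combine the last estimate with (7.2), bound the loss by $1$ for the exceptional $z$, and use $\mathbb E L_z(H[z])=\mathrm{opt}$. For large $C_1$ we obtain
$$\mathbb E\,\bar L_u(\Gamma(u))\le\mathrm{opt}+5\epsilon.$$
Relabel $(u,\Gamma(u))$ by a uniformly random permutation of $[n]$. This gives an exchangeable pair $(u,\Gamma)$ in which $u$ is i.i.d., $\Gamma$ respects $u$, and
$$\mathbb E\,\bar c(u|_{[k]},\Gamma|_{[k]})\le\mathrm{opt}+5\epsilon.\tag{7.3}$$

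**Step 3: passing to the cells.** Apply Lemma 7.1 to this pair. Color each heavy singleton cell by its vertex and every other cell by $*$, calling this coloring $w$. Let $G$ be the pullback of $R_{\Pi,w}$ to $\mathbb N$.

Draw $x\sim\mu^k$ and put $u'=\kappa(x)$. Let $f\colon[k]\to[k]$ fix the light positions and send each heavy position to the first position carrying the same vertex. Note that $f$ is determined by $u'$.

Except with probability $k^2\eta\le\epsilon$, no two light entries of $x$ share a cell. In that case item 1 of Lemma 7.1 shows that $G[x]$ has the law of $R_{[k],u'}[f]$. Therefore
$$\mathbb E\,L(G)\le\mathbb E\,\bar c(u',R_{[k],u'}[f])+\epsilon.$$
By item 2, we may replace $R_{[k],u'}$ by $\Gamma|_{[k]}$ at a further cost of $\epsilon$. Pulling back along $f$ does not change $\Gamma|_{[k]}$, because $\Gamma$ respects $u$. So (7.3) gives $\mathbb E L(G)\le\mathrm{opt}+7\epsilon$, and some outcome of $G$ is as required. ∎

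## 8 Proofs of main theorems

*Proof of Theorem 4.1.* Take $\mathcal H=\mathcal H_k$ and recall that $r-1=k-3\ge1$. For item 1, combine Proposition 5.4, at $s=\lceil k\sqrt{6/\epsilon}\rceil$, with Lemmas 5.1 and 5.3. For item 2, apply Proposition 5.5 with the largest integer $s<1/(3\sqrt\epsilon)$, and then Lemma 5.3. Polynomial factors are absorbed by changing $c$ and $C$. ∎

*Proof of Theorem 4.2.* Let $\eta$ be as in Proposition 7.2. Use the first $m_1=O(\eta^{-1}\ln(2/(\eta\delta)))$ sample vertices to partition $\mathbb N$ into those vertices and the intervals left over. By the $\epsilon$-net theorem for intervals, with probability at least $1-\delta/2$ each of these intervals has mass at most $\eta$. Proposition 7.2 then applies to the resulting partition $\Pi$.

There are $2^{O(m_1^k)}$ $\Pi$-structures. Choose one of least empirical loss on $O((m_1^k+\ln(2/\delta))/\epsilon^2)$ further disjoint $k$-tuples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ its loss is within $\epsilon$ of that of the best $\Pi$-structure. Rescale $\epsilon$ and enlarge $C$. ∎

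*Proof of Theorem 4.3.* It is undecidable whether two context-free grammars generate a common non-empty word [BPS61], and conversion to Chomsky normal form is effective. The forbidden substructures of Section 5.3 are computable from the grammars. Apply Proposition 5.6. ∎

*Proof of Corollary 4.4.* The upper bound is Theorem 4.2. For the lower bound, use the loss $\ell_{\mathcal H_k}$ with the class of all structures. A structure of zero loss satisfies (H1)–(H5) on $\operatorname{supp}\mu$. Its restriction to that set extends to a member of $\mathcal H_k$: give the other vertices no facts, except as needed to keep $Q$ constant. The realizable adversaries are therefore exactly those of $(\mathcal H_k,\ell_{\mathcal H_k})$, and Theorem 4.1 applies. ∎

## 9 Final remarks and open problems

### 9.1 The partite setting

By [CM24, Theorem 5.4], partization preserves agnostic learnability for symmetric, bounded and flexible losses. So the partization of $\mathcal H_k$ is agnostically learnable under the partite version of $\ell_{\rm fn}$. By [CM24, Proposition 8.4], a proper partite learner with $m$ vertices per part gives a proper non-partite learner with $km$ vertices. The tower lower bound therefore holds in the partite setting too. In particular, all the learnability conditions of [CM24, Theorem 5.1] can hold together while no polynomial sample bound does.

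### 9.2 Proper learning

When there are forbidden substructures, Theorem 4.2 does not promise an output in $\mathcal H$. Does the same upper bound hold for proper learners whenever one exists? Repairing an almost legal output resembles a removal lemma, so the answer may be different.

### 9.3 Arity two

For $k\le2$, the proof of Theorem 4.2 gives a polynomial bound, by using the case $k=3$ of Proposition 6.2. Thus $4$ is the first arity at which a learnable presented problem can need superpolynomially many vertices. We leave open whether agnostic learnability of $2$-presented problems with rational loss tables is decidable.

## Appendix A Exchangeability on a finite set

*Proof of Lemma 7.1.* Choose $K$ so that there are at most $e^{Ks^k}$ structures on $s$ vertices. Put $\theta=\epsilon^2/2^k$ and define, for $j=k,\dots,0$,
$$T_j=\Big\lceil\theta^{-1}kK\big(k+\textstyle\sum_{i>j}T_i\big)^k\Big\rceil.$$
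These numbers are polynomial in $1/\epsilon$. So we may fix disjoint lists $E_0,\dots,E_k$ in $[n]\setminus[k]$ with $|E_j|=T_j+k$.

Given integers $0\le t_i<T_i$ for $i\in[k]$, let $A_j$ be the union, over $i>j$, of the first $t_i$ elements of $E_i$. For $I\subseteq[k]$, let $\Xi_I$ be the restriction of $(u,\Gamma)$ to $I\cup A_{|I|}$. For $I\ne\varnothing$, put
$$\Theta_I=\big(u|_I,(\Xi_J)_{J\subsetneq I}\big).$$

Fix $I$ of size $j\ge1$. Define $\Theta_I^+$ like $\Theta_I$, after adding $[k]\setminus I$ to each of $A_0,\dots,A_{j-1}$. Then $\Theta_I^+$ determines $u|_{[k]}$ and every $\Xi_J$ with $J\ne I$ and $|J|\le j$. Indeed, $J\cap I$ is a proper subset of $I$, and
$$J\cup A_{|J|}\subseteq(J\cap I)\cup A_{|J\cap I|}\cup([k]\setminus I).$$

With the other parameters fixed, write $h(t_j)=\mathbb H(\Xi_I\mid\Theta_I)$. The colors in $\Xi_I$ are known from $\Theta_I$, so $0\le h\le\theta T_j/k$. The set $A_j$ does not depend on $t_j$, and exchangeability gives
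$$\mathbb H(\Xi_I\mid\Theta_I^+)=h(t_j+k-j).$$
By telescoping, $\mathbb I(\Xi_I;\Theta_I^+\mid\Theta_I)$ averages to at most $\theta$ over $t_j$.

For the empty set, note that $E_0$ contains at least $T_0/k$ disjoint $k$-sets, whose colors are independent of each other and of $u|_{A_0}$. Superadditivity and exchangeability give
$$\mathbb I(\Xi_\varnothing;u|_{[k]})\le kK|A_0|^k/T_0\le\theta.$$
We may thus fix $t_1,\dots,t_k$ so that
$$\mathbb I(\Xi_\varnothing;u|_{[k]})+\sum_{I\ne\varnothing}\mathbb I(\Xi_I;\Theta_I^+\mid\Theta_I)\le\epsilon^2.\tag{A.1}$$

Given $(V,w)$, first draw $\Xi_\varnothing$ from its law. Then treat the non-empty sets $I\subseteq V$ of size at most $k$ in order of size. For each, use fresh randomness to draw $\Xi_I$ from its conditional law given $\Theta_I$, with the colors $w|_I$. By exchangeability, this rule does not depend on how $I$ is enumerated. If the conditioning value has probability zero, use the structure with no facts. Define $R_{V,w}$ by reading the relations on a tuple from $\Xi_I$, where $I$ is its set of entries.

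Item 1 follows from the construction. For $V=[k]$, the chain rule bounds the relative entropy of the true law of $(u|_{[k]},(\Xi_I)_I)$ with respect to the simulated law by the left side of (A.1). Pinsker's inequality gives item 2. ∎
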